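# Exact Bayesian Conditioning of a Matérn Prior on Burgers' Equation Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic solvers for nonlinear partial differential equations (PDEs) usually replace the likelihood by an approximation. This paper shows that, in the worst case, the resulting loss cannot be avoided. We consider the viscous Burgers' equation, observed without noise on a uniform grid of $n$ times and $m$ locations, under the default Matérn tensor product prior of Wang et al. (2021). The data may have magnitude polynomial in $N=nm$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1-N^{-\kappa}$ of the posterior, for any fixed $\kappa\ge1$. Nor can one approximate the posterior mean to within half of the boundary value, or find a near-optimal *maximum a posteriori* estimate. When $m$ is a suitable fixed power of $n$, the randomised exponential time hypothesis excludes a running time of $2^{o(n)}$, while time $2^{O(n\log n)}$ is attainable. The proof encodes an arbitrary Ising model in the forcing term, with the equation, domain and covariance held fixed.

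**Keywords.** approximate likelihood • computational complexity • Ising model • Matérn covariance • probabilistic numerics

## 1 Introduction

A Bayesian probabilistic numerical method (PNM) places a prior on the solution of a differential equation and conditions it on finitely many evaluations of that equation (Cockayne et al., 2019). For a linear equation and a Gaussian prior, this requires only linear algebra. For a nonlinear equation the posterior is still well-defined, but exact methods are known mainly in special situations, such as ordinary differential equations with suitable symmetries (Wang et al., 2020).

Practical methods for nonlinear PDEs are therefore approximate. Wang et al. (2021) linearise the differential operator one time step at a time, under a Matérn tensor product prior whose smoothness is matched to the equation. They report a cost of $O(nm^3)$ for the final state and $O(n^3m^3)$ for the whole trajectory. Chen et al. (2021) seek the *maximum a posteriori* (MAP) estimate by Gauss–Newton iteration. Chen et al. (2024) reduce the exact posterior to a finite-dimensional measure and propose Laplace approximations to it, and Moss et al. (2026) describe a general conditioning method that they apply to Burgers' equation. For a fixed PDE and an increasing number of observations there are convergence results for the MAP estimate (Batlle et al., 2023; Bacchetta et al., 2026) and, in a noisy model, Bernstein–von Mises theorems (Gaudlitz and Wang, 2026). The last of these papers names polynomial-time computation as a direction for future research.

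This paper asks whether the method of Wang et al. (2021) could be improved, at polynomial cost, into one that is guaranteed to approximate the exact posterior. Unless $\mathrm{NP}=\mathrm{RP}$ it cannot, even for their main example, default prior and uniform grids. On grids where $m$ is a suitable power of $n$ we also determine the cost of exact inference, up to a logarithm in the exponent, assuming the randomised exponential time hypothesis.

These are worst-case results. The hard data grow polynomially with the grid size and describe flows that the grid does not resolve, so there is no conflict with the asymptotic theory just cited. Problems that cannot be resolved within the available budget are, however, the motivation of Wang et al. (2021).

Section 2 states the results and Section 3 constructs the hard data. Section 4 discusses what remains open. Proofs are collected in Appendix A.

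## 2 Main Results

Section 2.1 defines the posterior and three computational tasks. Section 2.2 bounds their cost, and Section 2.3 compares the bounds with earlier work.

### 2.1 Set-Up and Notation

Fix positive rational numbers $\alpha,\rho_1,\rho_2$. The letter $C$ denotes constants that depend only on these and may change from line to line. Consider
$$
Du:=\partial_tu+u\,\partial_xu-\alpha\,\partial_x^2u=f\quad\text{on }[0,1]^2,
$$
with prescribed initial and Dirichlet boundary values. The *nodes* are the points $(t_i,x_j)=(i\delta,\,j/(m-1))$ for $0\le i<n$ and $0\le j<m$, where $n,m\ge2$ and $\delta=1/(n-1)$. We call $i$ the *level* of a node, and we call a node *pinned* if $i=0$ or $j\in\{0,m-1\}$. The *data* are the values of $u$ at the pinned nodes and the values $f_{ij}$ of $Du$ at all $N=nm$ nodes.

The prior is the centred Gaussian process $U$ with covariance $\sigma^2K_t(t-t')K_x(x-x')$, where
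$$
K_t(r)=\Big(1+\frac{|r|}{\rho_1}\Big)e^{-|r|/\rho_1},\qquad
K_x(r)=\Big(1+\frac{|r|}{\rho_2}+\frac{r^2}{3\rho_2^2}\Big)e^{-|r|/\rho_2}.
$$
Both the data and the prior are those of Wang et al. (2021). Let $H_t$ and $H_x$ be the reproducing kernel Hilbert spaces of $K_t$ and $K_x$ on $[0,1]$. These are $H^2(0,1)$ and $H^3(0,1)$ with equivalent norms. Write $\|\cdot\|_x$ for the norm of $H_x$ and $\|\cdot\|$ for that of $H=H_t\otimes H_x$.

For $v\in H$, let $Lv=(a,b,w)\in\mathbb R^{3N}$ list the nodal values of
$$
a=v,\qquad b=\partial_xv,\qquad w=\partial_tv-\alpha\,\partial_x^2v .
$$
The map $L$ is onto, by Lemma 1 below. Put $Q(z)=|z|_Q^2=\min\{\|v\|^2:Lv=z\}$, so that $LU$ has density proportional to $\exp(-Q(z)/2\sigma^2)$.

With products taken entrywise, the map $(a,b,w)\mapsto(a,b,w+ab)$ has unit Jacobian. The *free coordinates*, meaning $b$ and the unpinned entries of $a$, therefore have posterior density proportional to
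$$
\exp\big(-Q(a,b,f-ab)/2\sigma^2\big). \tag{1}
$$
This is the unique version of the conditional law that depends continuously on the data, so no ambiguity arises from null sets. A *MAP estimate* $u^*$ is an element of $H$ of least norm that fits the data. One exists because $Q$ is positive definite and the constraint set is closed and non-empty.

**Definition 1 (Computational Tasks).** An *instance bounded by $B$* consists of $n$, $m$, integer data of modulus at most $B$, and an integer $\sigma\in[1,B]$. Fix $\kappa\ge1$. We consider three tasks for a randomised algorithm.

- *Sampling.* Output a vector whose law is within total variation distance $1-N^{-\kappa}$ of the posterior law of the signs of $U$ at the nodes.
- *Mean.* With probability at least $2/3$, output the posterior mean at every node with error at most $\frac12\max(1,h)$, where $h$ is the largest modulus of a pinned value.
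- *Mode.* With probability at least $2/3$, output the nodal signs of some $u\in H$ that fits the data and has $\|u\|^2\le(1+N^{-1/\kappa})\|u^*\|^2$.

The tasks are deliberately undemanding, which makes lower bounds for them stronger.

### 2.2 The Cost of Exact Inference

The *randomised exponential time hypothesis* asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

**Theorem 1 (Lower Bounds).** *Consider any of the three tasks, restricted to instances bounded by $m^{43}$ in which $\sigma=1$ and all pinned values are equal.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, it has no polynomial-time algorithm on grids with $n=m$.*
2. *There is an integer $\ell=\ell(\kappa,\alpha,\rho_1,\rho_2)$ such that, under the randomised exponential time hypothesis, it has no algorithm with running time $2^{o(n)}$ on grids with $m=n^\ell$.*

*Part 1 remains true if the algorithm may replace $\sigma=1$ by any function of the data with values in $[1,\max(1,\|u^*\|/\sqrt N)]$.*

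The proof is in Appendix A.6. The next result, proved in Appendix A.7, gives time $2^{O(n\log n)}$ in the setting of part 2.

**Theorem 2 (Upper Bound).** *On instances bounded by $B$, each of the three tasks can be performed in time $(NB)^{O(\min(n,m))}$.*

**Remark 1 (Calibration of Uncertainty).** Large data are improbable under a prior with $\sigma=1$, so one might suspect that rescaling the prior removes the difficulty. For a linear equation, the maximum likelihood estimate of $\sigma^2$ is $\|u^*\|^2$ divided by the number of data. On our instances this value lies in the range allowed by the last sentence of Theorem 1. We make no claim about the maximiser of the exact nonlinear marginal likelihood, or about the estimator of Wang et al. (2021), which is defined through their linearisation.

### 2.3 Relation to Earlier Work

The closest lower bound that we know for Gaussian process priors is due to Bandeira et al. (2022). They construct nonlinear regression maps for which local Markov chain methods, started at unfavourable points, need exponential time. Their result is unconditional, but it concerns a restricted class of algorithms and a purpose-built forward map. Gupta et al. (2024) obtain cryptographic hardness of posterior sampling with a purpose-built prior. Barthe (2026, Appendix C.8) observes that general quadratic forward maps can produce Ising posteriors. Recovering signs from the moduli of general linear measurements is also known to be NP-hard (Fickus et al., 2014).

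In these works the hard instance can be written into the prior or the observation operator. Here both are prescribed, and the instance must be carried by the values of $f$. We are not aware of an earlier hardness result of this kind for a Bayesian PNM or for kernel collocation.

Several ingredients are borrowed. The hardness of Ising ground states goes back to Barahona (1982), and the use of ferromagnetic chains of copies to lay out a complete graph is the minor-embedding technique (Choi, 2011). Theorem 2 combines the standard forward–backward recursion with the state-space form of Matérn processes (Hartikainen and Särkkä, 2010).

## 3 Data Construction

Let $k\ge2$, and let $J_{rp}$, for $0\le r<p\le k$, be integers with $|J_{rp}|\le k^3$. A *ground state* is a minimiser over $s\in\{\pm1\}^k$ of
$$
\mathcal E(s)=\sum_{0\le r<p\le k}J_{rp}s_rs_p,\qquad s_0:=1 .
$$
Theorem 1 is a consequence of the following unconditional result.

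**Theorem 3 (Encoding of an Ising Model).** *There is a constant $C_0=C_0(\alpha,\rho_1,\rho_2)\ge1$ with the following property. Let $n\ge C_0k$ and $m\ge\max(n,k^{C_0})$, and set every pinned value to $\lambda=m^{21}$. In time polynomial in $N$ one can compute integers $f_{ij}$ with $|f_{ij}|\le m^{43}$, and nodes $\pi_1,\dots,\pi_k$, for which (a) and (b) hold. Here a function $u$ is called good if some ground state $s$ satisfies $|u(\pi_p)/\lambda-s_p|\le m^{-1/5}$ for all $p$.*

*(a) Every $u\in H$ that fits the data and has $\|u\|^2\le(1+k^{-C_0})\|u^*\|^2$ is good.*

*(b) Suppose that $1\le\sigma\le m^{19}$, or that $n\ge(k\log m)^{C_0}$ and $1\le\sigma\le\|u^*\|/\sqrt N$. Then, under the posterior,*
$$
\mathbb E\Big[\big(1+\max_p|U(\pi_p)|/\lambda\big)\,\mathbf 1\{U\text{ is not good}\}\Big]\le e^{-m}.
$$

The idea is as follows. At large amplitude, $Du$ is dominated by $\frac12\partial_x(u^2)$, so the data nearly determine $|u(t_i,\cdot)|$ on each level. Each interval between two zeros of this function carries an undetermined sign, which serves as a spin. The prior couples two spins when their profiles have a narrow bump at the same location on nearby levels.

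### 3.1 Properties of the Prior

The following two lemmas are proved in Appendices A.1 and A.2.

**Lemma 1 (Basic Estimates).**

1. *For all $z\in\mathbb R^{3N}$, we have $C^{-1}|z|_\infty\le|z|_Q\le CN^4|z|_\infty$. The same holds if $L$ is replaced by the map listing all nodal values of $\partial_t^p\partial_x^qv$ with $p\le1$ and $q\le2$.*
2. *If $d\in H_x$ and $d(0)=0$, then $\|d\|_\infty\le\max_j|d'(x_j)|+Cm^{-2}\|d\|_x$.*
3. *If $\varphi\in C^6$ has compact support in $(0,1)$, then $\langle\varphi,y\rangle_x=\frac{3\rho_2^5}{16}\int_0^1y\,(\rho_2^{-2}-\partial_x^2)^3\varphi\,\mathrm dx$ for all $y\in H_x$.*

**Lemma 2 (Coupling Between Levels).** *Let $T$ be the inverse of the matrix $[K_t(t_i-t_{i'})]$. There is $c_*=c_*(\rho_1)>0$ such that, for all sufficiently large $n$,*
$$
\max_i\sum_{i'}|T_{ii'}|\le C\delta^{-3},
$$
*and $|T_{ii'}|\ge c_*\delta^{-3}$ whenever $i,i'\in[n/4,3n/4]$ and $|i-i'|\in\{1,2\}$.*

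For profiles $y=(y_0,\dots,y_{n-1})$ in $H_x$, define $\mathcal I[y](t,x)=\sum_{i,i'}K_t(t-t_i)T_{ii'}y_{i'}(x)$. This is the element of $H$ of least norm that equals $y_i$ at each time $t_i$. The reproducing property gives
$$
\langle\mathcal I[y],v\rangle=\sum_{i,i'}T_{ii'}\langle y_i,v(t_{i'},\cdot)\rangle_x,\qquad v\in H. \tag{2}
$$

### 3.2 Spins, Profiles and Forcing

From now on $k,n,m$ are as in Theorem 3 and $C_0$ is sufficiently large. Put
$$
\omega=m^{-1/50},\qquad \eta=\omega^{10}=m^{-1/5}.
$$
We write $X\lesssim Y$ if $X\le k^CY$, with $C$ independent of $C_0$. Since $\omega\le k^{-C_0/50}$, an estimate $X\lesssim\omega^{1/2}Y$ makes $X/Y$ smaller than any prescribed constant once $C_0$ is large enough.

**Spins.** Introduce *sites* $r$ and $(r,p)$, for $0\le r\le k$ and $1\le p\le k$, on the levels
$$
i(r)=\lceil n/4\rceil+2r,\qquad i(r,p)=\lceil n/4\rceil+2r+1 .
$$
These $2k+2$ levels, and their nodes, are called *active*. All others are *passive*. A *configuration* $S$ assigns $S_\mu=\pm1$ to each site $\mu$, subject to $S_0=1$. With $\Lambda=1+\sum|J_{rp}|$, define
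$$
\mathcal F(S)=\sum_{r<p}J_{rp}S_rS_{r,p}-\Lambda\sum_{p=1}^k\Big(S_pS_{p,p}+\sum_{r=0}^{k-1}S_{r,p}S_{r+1,p}\Big)=:\sum_{e=\{\mu,\nu\}}J_eS_\mu S_\nu .
$$
A disagreeing pair in the second sum costs $2\Lambda$, whereas the first sum varies by less than $2\Lambda$. Hence every minimiser of $\mathcal F$ has $S_{r,p}=S_p$ for all $r,p$, and $(S_1,\dots,S_k)$ is then a ground state. Note that $\mathcal F$ is integer-valued.

Each edge $e$ joins two levels at distance 1 or 2. It meets sites of the form $(r,p)$ for exactly one $p$, which we call its *column*. A column has at most $2k+1$ edges.

**Profiles.** Fix an even, piecewise polynomial function $\theta\in C^6(\mathbb R)$, with rational coefficients and knots, that equals 1 on $[0,\frac12]$, decreases on $[\frac12,1]$ and vanishes on $[1,\infty)$. Put $\bar x_p=\frac12+\frac{2p-1}{24k}$ and
$$
\chi_0=\theta\big(3(x-\tfrac12)\big),\qquad
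\chi_r=\theta\big(6(x-\tfrac12)\big)\ \ (r\ge1),\qquad
\chi_{r,p}=\theta\big(24k(x-\bar x_p)\big).
$$
Let $\psi=1-\chi_0$. On each active level other than $i(0)$, the function $\psi$ and the functions $\chi_\mu$ of that level have pairwise products equal to zero. On $I_p=\{|x-\bar x_p|\le1/(48k)\}$ we have $\chi_r=\chi_{r,p}=1$ for every $r$.

Give each edge $e$ in column $p$ a bump $\varphi_e=\theta((x-\bar x_e)/\omega)$ supported in $I_p$, with all supports disjoint. Equally spaced centres $\bar x_e$ will do, because $k^2\omega$ is small. By Lemma 1(3), the bumps are orthogonal in $H_x$ and have a common squared norm $\Phi$, with $C^{-1}\omega^{-5}\le\Phi\le C\omega^{-5}$. For $e=\{\mu,\nu\}$ with $i(\mu)<i(\nu)$, set
$$
\gamma_{\mu,e}=\frac12,\qquad \gamma_{\nu,e}=\frac{c_*\delta^{-3}J_e}{2\Lambda\,T_{i(\mu)i(\nu)}} .
$$
Both have modulus at most $\frac12$, by Lemma 2. Define $y_i^S=1$ on passive levels, and on active levels
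$$
y_i^S=\psi+\sum_{\mu:\,i(\mu)=i}S_\mu\Big(\chi_\mu+\sum_{e\ni\mu}\gamma_{\mu,e}\varphi_e\Big). \tag{3}
$$
These profiles equal 1 near $x=0$ and $x=1$ and are bounded by $\frac32$. Crucially, $(y_i^S)^2$ does not depend on $S$.

**Forcing.** Let $f_{ij}=0$ on passive levels. On active levels, let $f_{ij}$ be an integer within distance 1 of $\frac12\lambda^2\,\partial_x(y_i^S)^2(x_j)$. Then $|f_{ij}|\le C\lambda^2/\omega\le m^{43}$. The matrix inverted in Lemma 2 has polynomially bounded condition number, so these integers can be computed in polynomial time. Let $\pi_p$ be a node on level $i(p)$ with $x\in[\frac5{12},\frac12)$. The profile (3) equals $S_p$ there.

**Energies.** Let $V^S=\mathcal I[y^S]$, and let $R^S$ be the result of applying $\mathcal I$ to the bump terms of (3) alone. By (2) and the orthogonality of the bumps,
$$
E_S:=\|R^S\|^2=\text{const}+\Delta\,\mathcal F(S),\qquad \Delta:=\frac{c_*\delta^{-3}\Phi}{2\Lambda}, \tag{4}
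$$
where the constant does not depend on $S$.

The function $V^S-R^S$ is the sum of $\mathcal I[1]$, whose norm is at most $\|1\|$, and the interpolant of $2k+2$ non-zero profiles, each of norm $\lesssim1$. The spectral norm of $T$ is at most $C\delta^{-3}$, so
$$
\delta^{-3}\omega^{-5}\lesssim\Delta\le C\delta^{-3}\omega^{-5},\qquad E_S\lesssim\Delta,\qquad\|V^S-R^S\|^2\lesssim\delta^{-3}\lesssim\omega^5\Delta. \tag{5}
$$
Finally, define the threshold $E=\Delta/\omega$. From (5), $n\le m$ and Lemma 1(1),
$$
\|V^S\|\le\tfrac14\sqrt E,\qquad\sqrt E\le Cm^{1.56},\qquad Q(z)\le9E\ \Rightarrow\ |z|_\infty\le m^2. \tag{6}
$$

### 3.3 Structure of the Posterior

We work with $v=u/\lambda$, and put $F=f/\lambda^2$ and $\beta=\lambda^2/\sigma^2$. Call $z=(a,b,w)$ *feasible* if $a=1$ at the pinned nodes and
$$
ab+w/\lambda=F . \tag{7}
$$
Feasible vectors are parametrised by their free coordinates. By (1), the posterior of $L(U/\lambda)$ has density proportional to $e^{-\beta Q(z)/2}$ in these coordinates. Write $z^S=(a^S,b^S,w^S)=LV^S$.

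The first proposition shows that a feasible vector of moderate energy must follow one of the intended profiles. It is proved in Appendix A.3.

**Proposition 1 (Rigidity).** *If $z$ is feasible and $Q(z)\le E$, then there is a unique configuration $S=S(z)$ with $|a-a^S|_\infty\le\eta$. Moreover,*
$$
\big|Q(z)-E_S-Q(z-z^S)\big|\le\Delta/20 .
$$

The second shows that the posterior weight of a configuration is governed by $E_S$. Let $Z_S$ be the integral of $e^{-\beta Q/2}$, in the free coordinates, over the feasible $z$ with $Q(z)\le E$ and $S(z)=S$. Let $N'$ be the number of passive nodes. Let $\mathcal W\subset\mathbb R^{3N}$ be the subspace spanned by the $w$-coordinates and the unpinned $a$-coordinates of the passive nodes, and put
$$
Z_*=\lambda^{-N'}\int_{\mathcal W}e^{-\beta Q(\xi)/2}\,\mathrm d\xi .
$$

**Proposition 2 (Weights of Configurations).** *For each $S$ there is a feasible $z$ with $Q(z)\le E_S+\Delta/10$. If $\beta E\ge16N$, then*
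$$
\big|\log(Z_S/Z_*)+\beta E_S/2\big|\le\beta\Delta/20+C(km\log m+N\eta).
$$

The proof is in Appendix A.4. A crude volume estimate would give an error of order $N\log m$. The smaller error here is what permits the calibrated amplitudes of Remark 1. Theorem 3 is deduced from the two propositions in Appendix A.5.

## 4 Conclusion

For Burgers' equation under the default Matérn prior, the step from an approximate likelihood to the exact one changes the worst-case complexity of inference. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time linearisation, optimiser or sampler is reliable for all polynomially bounded data. A polynomial-time guarantee in this setting must therefore restrict the data.

Three questions remain. First, our amplitude $\lambda=m^{21}$ is not optimised, and we do not know the smallest amplitude at which hardness begins. Second, the bounds match, up to a logarithm in the exponent, only when $m$ is a large power of $n$. On square grids we obtain NP-hardness but not the optimal exponent. Third, we have not treated noisy observations, adaptively chosen nodes, or data drawn from the prior.

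## A Appendix

### A.1 Proof of Lemma 1

(1) Point evaluations of $\partial_t^p\partial_x^qv$, for $p\le1$ and $q\le2$, are uniformly bounded functionals on $H$. This gives the lower bound.

For the upper bound, multiply $\theta((t-t_i)/\delta)\,\theta((m-1)(x-x_j))$ by the polynomial of bidegree $(1,2)$ that has the required derivatives at $(t_i,x_j)$. In the case of $L$, take $\partial_tv=w$ and set the unspecified derivatives to zero. The product has norm at most $Cn^{3/2}m^{5/2}|z|_\infty$, and it vanishes together with the relevant derivatives at all other nodes. Now sum over the $N$ nodes.

(2) The piecewise linear interpolant of $d'$ at the $x_j$ is bounded by $\max_j|d'(x_j)|$. It differs from $d'$ by at most $Cm^{-2}\|d'''\|_{L^2}$ in $L^2$. Integrate from $0$.

(3) The Fourier transform of $K_x$ is $\frac{16}{3\rho_2^5}(\rho_2^{-2}+\xi^2)^{-3}$. Hence $\varphi=K_x*\frac{3\rho_2^5}{16}(\rho_2^{-2}-\partial_x^2)^3\varphi$, and the reproducing property gives the claim. ∎

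### A.2 Proof of Lemma 2

Write $\rho=\rho_1$ and $q=e^{-\delta/\rho}$. For a two-sided Brownian motion $W$, the process
$$
X(t)=2\rho^{-3/2}\int_{-\infty}^t(t-s)e^{-(t-s)/\rho}\,\mathrm dW(s)
$$
has covariance $K_t$. Define $Y_0=X(t_0)$, $Y_1=X(t_1)-K_t(\delta)X(t_0)$ and, for $i\ge2$,
$$
Y_i=X(t_i)-2qX(t_{i-1})+q^2X(t_{i-2})=2\rho^{-3/2}\int(\delta-|s-t_{i-1}|)_+\,e^{-(t_i-s)/\rho}\,\mathrm dW(s).
$$
Thus $Y=A\,(X(t_i))_i$, where $A$ is unit lower triangular with absolute row and column sums at most 4.

The covariance of $Y$ is tridiagonal, and $Y_0$ is uncorrelated with the other entries. For $i\ge2$,
$$
\operatorname{Var}Y_i=\tfrac83\rho^{-3}\delta^3(1+O(\delta)),\qquad\operatorname{Corr}(Y_i,Y_{i+1})=\tfrac14+O(\delta).
$$
Also $\operatorname{Var}Y_1\sim\delta^2/\rho^2$ and $\operatorname{Cov}(Y_1,Y_2)=O(\delta^3)$, so $\operatorname{Corr}(Y_1,Y_2)=O(\delta^{1/2})$.

Let $G$ be the diagonal matrix of standard deviations of $Y$, and let $I+M$ be its correlation matrix. For large $n$ the absolute row sums of $M$ are at most $2/3$. Therefore
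$$
T=\sum_{l\ge0}A^\top G^{-1}(-M)^lG^{-1}A,
$$
and the $l$th term has absolute row sums at most $C\delta^{-3}(2/3)^l$. This proves the first claim.

The same geometric bound allows us to let $n\to\infty$ term by term. Uniformly for $i,i'\in[n/4,3n/4]$ with $i-i'$ fixed, $\delta^3T_{ii'}$ tends to the Fourier coefficient of order $i-i'$ of
$$
\frac{3\rho^3}{8}\,\frac{(2-2\cos\vartheta)^2}{1+\frac12\cos\vartheta}=3\rho^3\Big(\cos\vartheta-4+\frac9{2+\cos\vartheta}\Big).
$$
The coefficient of order $l$ of $1/(2+\cos\vartheta)$ is $(\sqrt3-2)^{|l|}/\sqrt3$. The limits at distances 1 and 2 are therefore $3\rho^3(\frac{19}2-6\sqrt3)$ and $3\rho^3(21\sqrt3-36)$. Neither is zero. ∎

### A.3 Proof of Proposition 1

Each site has a node on its level at which $\chi_\mu=1$, and the profile has modulus at least $\frac12$ there. Distinct configurations thus have $|a^S-a^{S'}|_\infty\ge1$, which gives uniqueness.

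Let $v\in H$ be any function with $Lv=z$ and $\|v\|^2\le9E$. Put $v_i=v(t_i,\cdot)$. Since $K_t(0)=1$, we have $\|v_i\|_x\le3\sqrt E$ and $\|y_i^S\|_x\le\|V^S\|\le\sqrt E$.

*Step 1: the data determine $|v_i|$.* Let $d=v_i^2-(y_i^S)^2$, which does not depend on $S$. We have $d(0)=0$. By (6), (7) and the choice of $f$,
$$
|d'(x_j)|\le2m^2/\lambda+2/\lambda^2 .
$$
We use Moser's inequality $\|y^2\|_{H^3}\le C\|y\|_\infty\|y\|_{H^3}$ (Taylor, 2011, Chapter 13, Section 3), which passes from $\mathbb R$ to $(0,1)$ by extension. Together with Lemma 1(2) and (6), it gives
$$
\|d\|_\infty\le Cm^{-0.44}(1+\|v_i\|_\infty).
$$
Since $\|v_i\|_\infty^2\le\frac94+\|d\|_\infty$, it follows that $\|v_i\|_\infty\le2$, and then that $\|d\|_\infty\le(\eta/5)^2$. Hence $\big||v_i|-|y_i^S|\big|\le\eta/5$ on $[0,1]$.

*Step 2: the signs form a configuration.* By Step 1, $v_i$ has constant sign on each component of $\{|y_i^S|>2\eta/5\}$. On passive levels and on level $i(0)$, the only component is $[0,1]$. On any other level there are two components containing the endpoints, and one more for each site of the level. This is because $\theta$ is monotone on $[0,\infty)$ and the bumps, of height at most $\frac12$, lie where $\chi_\mu=1$.

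The boundary data make the sign positive on every component that contains an endpoint. Let $S$ record the remaining signs. Outside the components, $|v_i|+|y_i^S|\le\eta$. Therefore
$$
\|v_i-y_i^S\|_\infty\le\eta\quad\text{for all }i. \tag{8}
$$
In particular $|a-a^S|_\infty\le\eta$, so $S$ depends only on $z$.

*Step 3: approximate orthogonality.* Lemma 1(3) and (8) give $|\langle\varphi_e,v_i-y_i^S\rangle_x|\le C\omega^{-5}\eta$ for every $e$ and $i$. There are at most $3k^2$ edges. By (2), the row sum bound of Lemma 2, and (5),
$$
|\langle R^S,v-V^S\rangle|\lesssim\delta^{-3}\omega^{-5}\eta\lesssim\eta\Delta .
$$
By (5) and the Cauchy–Schwarz inequality,
$$
|\langle V^S-R^S,v-V^S\rangle|\lesssim(\omega^5\Delta E)^{1/2}=\omega^2\Delta,\qquad\big|\|V^S\|^2-E_S\big|\lesssim\omega^{5/2}\Delta .
$$
Expanding $\|v\|^2$ about $V^S$ now yields
$$
\big|\|v\|^2-E_S-\|v-V^S\|^2\big|\le\Delta/20. \tag{9}
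$$

*Step 4: passage to $Q$.* First apply (9) to the $v$ of least norm with $Lv=z$. It has $\|v\|^2=Q(z)$ and $\|v-V^S\|^2\ge Q(z-z^S)$, which gives the required lower bound on $Q(z)$.

Next apply (9) to the $v$ with $Lv=z$ that is closest to $V^S$. It has $\|v-V^S\|^2=Q(z-z^S)$, so $\|v\|\le\sqrt E+2\|V^S\|\le3\sqrt E$. Since $Q(z)\le\|v\|^2$, this gives the upper bound. ∎

### A.4 Proof of Proposition 2

If $|z'|_\infty\le m^{-9}$, then $|z'|_Q\le1$, by Lemma 1(1) and $N\le m^2$. By (5), $\sqrt E\lesssim\omega^2\Delta$. Consequently,
$$
|z|_Q\le2\sqrt E,\quad|z'|_\infty\le m^{-9}\quad\Longrightarrow\quad|Q(z+z')-Q(z)|\le4\sqrt E+1\le\Delta/20. \tag{10}
$$

*Step 1: coordinates.* For feasible $z$, write
$$
z-z^S=\xi+\zeta+\zeta',
$$
where $\xi\in\mathcal W$, the vector $\zeta$ contains the entries at active nodes, and $\zeta'$ contains the $b$-entries at passive nodes.

At a passive node, $F=0$, $a^S=1$ and $b^S=0$, so (7) reads $b=-w/(\lambda a)$. Suppose that $|a-1|\le\eta$ and $|w|\le m^2$ at all passive nodes. Then $|\zeta'|_\infty\le m^{-9}$. On this region we may use $\xi$ in place of the passive free coordinates. The Jacobian is $\prod_{\text{passive}}(\lambda|a|)^{-1}$, which lies between $\lambda^{-N'}e^{-2N\eta}$ and $\lambda^{-N'}e^{2N\eta}$.

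*Step 2: upper bound.* Suppose that $Q(z)\le E$ and $S(z)=S$. Then Step 1 applies, and Proposition 1 and (10) give
$$
Q(z)\ge E_S+Q(\xi+\zeta)-\Delta/10 .
$$
For fixed $\zeta$, its $Q$-orthogonal decomposition with respect to $\mathcal W$ shows that
$$
\int_{\mathcal W}e^{-\beta Q(\xi+\zeta)/2}\,\mathrm d\xi\le\int_{\mathcal W}e^{-\beta Q(\xi)/2}\,\mathrm d\xi .
$$
The vector $\zeta$ is determined by at most $2(2k+2)m$ free coordinates, each in $[-m^2,m^2]$. Integrating over them gives the upper bound on $Z_S$.

*Step 3: feasible values at an active node.* Fix an active node, and let $(a^\circ,b^\circ,w^\circ)$ be the entries of $z^S$ there. They are bounded by $m^2$, and $|F-a^\circ b^\circ|\le\lambda^{-2}$. Put $\varepsilon=m^{-9}$. We claim that the solutions of (7) within $\varepsilon$ of $(a^\circ,b^\circ,w^\circ)$ in each entry have measure at least $m^{-C}$ in the free coordinates of the node.

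Suppose first that the node is unpinned. Since (7) is symmetric in $a$ and $b$, we may assume that $|a^\circ|\ge|b^\circ|$. Take any $a$ at a distance between $\varepsilon/4$ and $\varepsilon/2$ from $a^\circ$, on the side away from zero, so that $|a|\ge\max(|b^\circ|,\varepsilon/4)$. Take any $w$ within $\varepsilon$ of $w^\circ$, and put $b=(F-w/\lambda)/a$. Then
$$
|b-b^\circ|\le\frac{|F-a^\circ b^\circ|+|w|/\lambda}{|a|}+\frac{|a-a^\circ|\,|b^\circ|}{|a|}\le12m^{-10}+\frac\varepsilon2\le\varepsilon .
$$
These pairs $(a,b)$ fill an area of at least $\varepsilon^2/(4\lambda m^2)$. At a pinned node, keep $a=a^\circ=1$ and vary only $w$. The same estimate holds, and $b$ fills an interval of length $2\varepsilon/\lambda$. This proves the claim.

*Step 4: lower bound.* Choose the active coordinates as in Step 3, and choose any $\xi\in\mathcal W$ with $Q(\xi)\le E/4$. The function $v$ of least norm with $Lv=\xi$ has $v(t_i,0)=0$ and $\partial_xv=0$ at every node. By Lemma 1(2) and (6), the $a$-entries of $\xi$ have modulus at most $Cm^{-0.44}\le\eta$. Also $|z^S+\xi|_\infty\le m^2$, by (6).

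Step 1 therefore produces a feasible $z=z^S+\xi+\zeta+\zeta'$ with $|\zeta+\zeta'|_\infty\le m^{-9}$. It satisfies $|z|_Q\le\frac14\sqrt E+\frac12\sqrt E+1\le\sqrt E$ and $S(z)=S$. By Proposition 1 and (10),
$$
Q(z)\le E_S+Q(\xi)+\Delta/10 .
$$
Taking $\xi=0$ proves the first assertion of the proposition.

Under the Gaussian law on $\mathcal W$ with density proportional to $e^{-\beta Q/2}$, the mean of $Q$ is $\dim\mathcal W/\beta\le2N/\beta$. If $\beta E\ge16N$, Markov's inequality shows that $Q(\xi)\le E/4$ with probability at least $\frac12$. Integrating over these $\xi$ and over the sets from Step 3 gives the lower bound on $Z_S$. ∎

### A.5 Proof of Theorem 3

The data and the nodes $\pi_p$ were constructed in Section 3.2. Let $S^*$ minimise $\mathcal F$. By (4), every non-minimiser $S$ has $E_S\ge E_{S^*}+\Delta$. If $z=L(u/\lambda)$ is feasible, $Q(z)\le E$, and $S(z)$ minimises $\mathcal F$, then $u$ is good.

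(a) By Proposition 2 and (5),
$$
\|u^*\|^2/\lambda^2\le E_{S^*}+\Delta/10\lesssim\Delta. \tag{11}
$$
If $u$ is as in (a) and $C_0$ is large, then $z=L(u/\lambda)$ satisfies $Q(z)\le E_{S^*}+\Delta/2\le E$. Proposition 1 gives $E_{S(z)}\le Q(z)+\Delta/20<E_{S^*}+\Delta$. Hence $S(z)$ is a minimiser and $u$ is good.

(b) Let $C_1$ be a large constant, chosen before $C_0$. Under either hypothesis,
$$
\beta\Delta\ge C_1(km+N\omega)\log m. \tag{12}
$$
Indeed, if $\sigma\le m^{19}$, then $\beta\ge m^4$ and $\Delta\ge1$. If $\sigma\le\|u^*\|/\sqrt N$, then (11) gives $\beta\Delta\ge Nk^{-C}$, and (12) follows from $n\ge(k\log m)^{C_0}$ and $m\ge k^{C_0}$. In both cases we obtain $\beta E\ge C_1N\log m$ and $m^{-4}\le\beta\le m^{42}$.

The posterior normalising constant is at least $Z_{S^*}$. We bound the integral of $(1+|a|_\infty)e^{-\beta Q/2}/Z_{S^*}$ over two regions, which together contain the event that $U$ is not good.

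The first region is where $Q\le E$ and $S(z)$ is not a minimiser. There are $2^{k(k+2)}$ configurations. By Proposition 2 and (12), this region contributes at most
$$
(1+m^2)\,2^{k(k+2)}\exp\big(-\tfrac25\beta\Delta+C(km\log m+N\eta)\big)\le e^{-\beta\Delta/4}.
$$

The second region is where $Q>E$. There $e^{-\beta Q/2}\le e^{-\beta E/4}e^{-\beta Q/4}$. By Lemma 1(1), $Q$ is at least $1/(CN)$ times the squared Euclidean norm of the free coordinates. Since $\beta\ge m^{-4}$,
$$
\int_{Q>E}(1+|a|_\infty)\,e^{-\beta Q/2}\le\exp(-\beta E/4+CN\log m).
$$
The upper bound in Lemma 1(1), with $\beta\le m^{42}$, gives $Z_*\ge e^{-CN\log m}$. Since $E_{S^*}+\Delta\le E/100$, Proposition 2 gives $Z_{S^*}\ge\exp(-\beta E/100-CN\log m)$. The second region therefore contributes at most $e^{-\beta E/8}$.

By (12), the sum of the two contributions is at most $e^{-m}$. ∎

### A.6 Proof of Theorem 1

We reduce from the problem of deciding whether a graph on $k-1$ vertices has an independent set of size $K$, where $1\le K\le k-1$. This problem is NP-complete. Under the randomised exponential time hypothesis, it has no bounded-error algorithm with running time $2^{o(k)}$ (Impagliazzo et al., 2001). We may assume that $k$ is large.

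Add a vertex $k$ adjacent to all others. With $o_p=(1+s_p)/2$, consider
$$
4\Big(-2\sum_{p<k}o_p-(2K-1)\,o_k+2k\sum_{\{p,q\}\text{ an edge}}o_po_q\Big).
$$
Up to an additive constant, this is of the form $\mathcal E(s)$, with integer coefficients bounded by $k^3$. The penalty $2k$ exceeds every vertex weight, so the minimisers are the independent sets of largest weight. If the original graph has an independent set of size $K$, every ground state has $s_k=-1$. Otherwise every ground state has $s_k=1$.

Apply Theorem 3, on a grid that also satisfies $N^{-1/\kappa}\le k^{-C_0}$. Each task then determines $s_k$ with probability at least $2/3$.

- *Sampling.* By Theorem 3(b), the signs returned at $\pi_1,\dots,\pi_k$ form a ground state with probability at least $N^{-\kappa}-e^{-m}\ge\frac12N^{-\kappa}$. Run the algorithm $\lceil4N^\kappa\rceil$ times and keep the vector in $\{\pm1\}^k$ of least energy.
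- *Mean.* By Theorem 3(b), the posterior mean of $U(\pi_k)/\lambda$ is within $\eta+e^{-m}<\frac12$ of $s_k$. An estimate of the mean of $U(\pi_k)$ with error at most $\lambda/2$ therefore has sign $s_k$.
- *Mode.* By Theorem 3(a), the sign returned at $\pi_k$ is $s_k$.

For part 1, take $n=m=k^{\ell'}$ with $\ell'$ a large fixed integer. A polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. This grid also satisfies $n\ge(k\log m)^{C_0}$, so the second case of Theorem 3(b) proves the last sentence of the theorem.

For part 2, take $n=\lceil C_0k\rceil$ and $m=n^\ell$ with $\ell=\lceil\kappa C_0\rceil$. An algorithm with running time $2^{o(n)}$ would decide the independent set problem in time $2^{o(k)}$. ∎

### A.7 Proof of Theorem 2

Let $X\in\mathbb R^{6N}$ list the nodal values of $\partial_t^p\partial_x^qU$ for $p\le1$ and $q\le2$. Its covariance has the form $\sigma^2\Sigma_t\otimes\Sigma_x$. A Matérn $3/2$ process together with its first derivative is Markov, as is a Matérn $5/2$ process together with its first two derivatives (Hartikainen and Särkkä, 2010). Hence $\Sigma_t^{-1}$ and $\Sigma_x^{-1}$ are block tridiagonal.

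Substitute the pinned values, and eliminate $\partial_tU=f-U\partial_xU+\alpha\partial_x^2U$ at each node. As in (1), the remaining coordinates $\xi$ have posterior density proportional to $e^{-\Psi(\xi)}$, where
$$
\Psi=\frac1{2\sigma^2}X^\top(\Sigma_t^{-1}\otimes\Sigma_x^{-1})X .
$$
This is a quartic polynomial in $\xi$. Each of its terms involves at most two consecutive levels and at most two consecutive spatial indices. With $P=NB$, Lemma 1(1) gives
$$
\Psi(\xi)\ge P^{-C}|\xi|^2,\qquad\Psi(\xi)+|\nabla\Psi(\xi)|\le P^C(1+|\xi|_\infty)^4 .
$$
In particular, the normalising constant is at least $\exp(-P^C)$.

Put $\varepsilon=P^{-C_2}$, with $C_2$ a large constant. By the bounds above, there is an integer $R=P^{O(1)}$ such that the cube $\{|\xi|_\infty\le R\}$ contains every minimiser of $\Psi$, and its complement contributes at most $\varepsilon/R$ to the posterior expectation of $1+|\xi|_\infty$. Divide the cube into equal cells of side $P^{-O(1)}$, each lying in one orthant, on which $\Psi$ varies by at most $\varepsilon/R$.

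Give each cell a probability proportional to the value of $e^{-\Psi}$ at its centre. The resulting law of the signs is within $O(\varepsilon)$ of the posterior law in total variation, and the mean of the centres is within $O(\varepsilon)$ of the posterior mean. The centre with least $\Psi$ gives the nodal values of a function $u$ that fits the data and has $\|u\|^2\le\|u^*\|^2+2B^2\varepsilon$. This suffices for the mode task, since either all data vanish and $u^*=0$, or some datum has modulus at least 1 and $\|u^*\|\ge1/C$.

The discrete law is a Markov chain of $\max(n,m)$ slices of the grid, and each slice has $P^{O(\min(n,m))}$ states. The forward–backward recursion samples from it and computes its mean, and the Viterbi recursion finds the best centre. Both use $P^{O(\min(n,m))}$ operations. The weights and normalising constants involve only sums, products and quotients of positive numbers, so floating-point arithmetic with $O(N\log P)$ bits is sufficiently accurate. ∎

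## References

- M. Bacchetta, T. Ehring and B. Haasdonk. On symmetric kernel collocation for nonlinear PDEs. arXiv:2607.06276, 2026.
- A. S. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001, 2022.
- F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15, 1982.
- A. Barthe. Bosonic encodings for Hermite–Galerkin discretizations of high-dimensional PDEs and Bayesian inverse problems. arXiv:2608.26268, 2026.
- P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962, 2023.
- Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. arXiv:2103.12959, 2021.
- Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Gaussian measures conditioned on nonlinear observations: consistency, MAP estimators, and simulation. arXiv:2405.13149, 2024.
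- V. Choi. Minor-embedding in adiabatic quantum computation: II. Minor-universal graph design. *Quantum Information Processing*, 10, 2011.
- J. Cockayne, C. J. Oates, T. J. Sullivan and M. Girolami. Bayesian probabilistic numerical methods. *SIAM Review*, 61, 2019.
- M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang. Phase retrieval from very few measurements. *Linear Algebra and its Applications*, 449, 2014.
- S. Gaudlitz and S. Wang. Bernstein–von Mises theorems for Bayesian probabilistic numerics. arXiv:2609.04124, 2026.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- J. Hartikainen and S. Särkkä. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *IEEE International Workshop on Machine Learning for Signal Processing*, 2010.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.
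- H. Moss, L. Astfalck, T. Cowperthwaite, C. Doumont, S. Willis, P. Hennig, C. Nemeth and A. Zammit-Mangion. Conditioning Gaussian processes on almost anything. arXiv:2605.21041, 2026.
- M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*. Second edition, Springer, 2011.
- J. Wang, J. Cockayne and C. J. Oates. A role for symmetry in the Bayesian solution of differential equations. *Bayesian Analysis*, 15, 2020.
- J. Wang, J. Cockayne, O. Chkrebtii, T. J. Sullivan and C. J. Oates. Bayesian numerical methods for nonlinear partial differential equations. arXiv:2104.12587, 2021.
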